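# Frequent Block Preserving Outerplanar Graph Patterns in Random Data: A Threshold at One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** A block preserving outerplanar graph pattern is an outerplanar graph with variables at vertices and in place of bridges. We ask how large and how numerous the frequent patterns are when the data are random. Our databases consist of independent random connected outerplanar graphs with $n$ vertices, with subcritical block weights and independent labels from finite alphabets. The number of graphs grows faster than $n$, and the frequency threshold is fixed in $(0,1)$. An explicit parameter $q$ of the model decides the answer. If $q\le 1/2$, as for uniformly random outerplanar graphs, then with high probability the largest frequent pattern has $\Theta(\sqrt n)$ vertices and there are $\exp(\Theta(\sqrt n))$ frequent patterns. If $q>1/2$, these quantities become $n^{\gamma+o(1)}$ and $\exp(n^{\gamma+o(1)})$, where $\gamma>1/2$ is given by a variational formula. For uniformly random trees with one vertex label, $0.622<\gamma<0.649$. In contrast, if the model allows cycles, frequent patterns with no bridge variable have $O(\log n)$ vertices.

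**Keywords.** graph mining, graph structured pattern, random outerplanar graph, Galton–Watson tree, topological minor.

## 1 Introduction

Many chemical compounds have outerplanar molecular graphs. To mine such data, Sasaki, Yamasaki, Shoudai and Uchida [11] introduced *block preserving outerplanar graph patterns* (*bpo-graph patterns*). The rings of such a pattern must appear unchanged in the data, while a *bridge variable* stands for an arbitrary connection between two vertices. On 100 compounds at frequency 0.5, their algorithm found 6234 patterns with bridge variables allowed and 56 without. They suspected that many of these patterns have no chemical meaning.

In this paper, we ask how much of such output is produced by chance. Let $D$ be a database of independent random outerplanar graphs with $n$ vertices, where $|D|/n\to\infty$, and fix a frequency threshold in $(0,1)$. The random model, defined in Section 2, has subcritical block weights and independent labels. Let $M$ be the largest number of vertices of a frequent bpo-graph pattern, and let $N$ be the number of frequent patterns.

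The answer depends on how the graphs branch. Two large parts of a graph may separate at a cutpoint or inside a ring. A pattern has to specify which, and it also has to specify the labels there. Let $q$ be the proportion of such branchings that occur at a cutpoint with the most common label; formula (1) gives it explicitly. We prove that the following hold with high probability.

| Patterns | Condition on the model | $M$ | $\log N$ |
|---|---|---|---|
| all (Theorem 1) | $q\le1/2$ | $\Theta(\sqrt n)$ | $\Theta(\sqrt n)$ |
| all (Theorem 2) | $q>1/2$ | $n^{\gamma+o(1)}$, $\gamma>1/2$ | $n^{\gamma+o(1)}$ |
| no bridge variable (Theorem 3) | cycles allowed | $O(\log n)$ | $O(\log n)$ |

The lower bounds on $N$ count patterns with pairwise different languages. The threshold arises because the two branches at a cutpoint can be matched in either order. This gains a factor of up to 2, while prescribing the kind of branching costs a factor $q$. When $2q>1$, the net gain can be repeated at every scale. We prove that the exponent $\gamma$ exists and give bounds on it, but we do not determine its exact value.

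Our approach is to associate with each graph a tree that records the types of its branchings. For random graphs this is a Galton–Watson tree. We compare it at large scales with a random binary tree, and a bootstrapping argument shows that patterns gain nothing in the exponent from any finer structure.

Yamasaki et al. [13] extended the algorithms of [11] to other graph classes. We know of no earlier probabilistic analysis of these patterns, and the closest results concern trees. Cai and Devroye [5] studied large fixed subtrees of conditioned Galton–Watson trees. Angel et al. [2] proved that the largest common subtree of two uniformly random trees has order $\sqrt n$. When edges may be stretched, the complete binary tree still fits only up to order $\sqrt n$ leaves, by the analysis of the register function [8]. Dairyko et al. [6] proved that all *ordered* binary patterns with equally many leaves are contained in equally many ordered binary trees. Thus no ordered shape does better than a comb, whose threshold is again $\sqrt n$. For leaf-labeled binary trees, the largest agreement subtree is polynomially smaller than $\sqrt n$ [4].

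Theorem 2 shows that unordered, unlabeled trees pass this barrier. One fixed tree with $n^{0.622}$ vertices is a topological minor of almost every tree on $n$ vertices (Corollary 1). Two of our tools adapt earlier ideas. The recursion in Lemma 8 is an unordered analogue of the one in [6]. Reduction by a hereditary property is due to Duquesne and Winkel [7], and its attraction to binary trees is studied in [9]. Lemma 9 is a quantitative version with types.

Section 2 defines the patterns and the random model, and Section 3 introduces typed trees. Sections 4 and 5 treat the cases $q\le1/2$ and $q>1/2$. Section 6 treats patterns with no bridge variable and gives examples.

## 2 Graph Patterns and Random Outerplanar Graphs

Let $\Lambda$ and $\Delta$ be finite alphabets of vertex labels and edge labels. All graphs are connected, and $|G|$ is the number of vertices of $G$. A *block* is a maximal biconnected subgraph or, unlike in [11], a bridge.

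**Definition 1 (Bpo-graph pattern [11]).** A *bpo-graph pattern* $P$ is a vertex-labeled outerplanar graph in which some bridges are *bridge variables*, all other edges are labeled, and some vertices carry a *terminal variable*. It *matches* a labeled graph $G$ if $G$ can be obtained, up to isomorphism, by the following independent replacements.

1. Each bridge variable is replaced with an outerplanar graph, two distinct vertices of which are identified with the ends of the variable.
2. Each terminal variable is replaced with an outerplanar graph, possibly a single vertex, one vertex of which is identified with the vertex of the variable.

Identified vertices must have equal labels. The *language* of $P$ is the set of graphs that it matches.

The smallest graphs in the language of $P$ are labeled copies of its underlying graph. Hence patterns with non-isomorphic underlying graphs have different languages. We call $P$ *full* if every vertex carries a terminal variable. Deleting a vertex of degree 1 from a full pattern can only enlarge its language.

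**Definition 2 (Random outerplanar graph).** Give each isomorphism class of unlabeled outerplanar blocks $B$ a weight $\omega(B)\ge0$, where the bridge has weight 1. The graph $G_n$ is drawn from the connected outerplanar graphs on $\{1,\dots,n\}$ with probability proportional to the product of the weights of its blocks. Its vertices and edges are then labeled independently, according to fixed positive distributions on $\Lambda$ and $\Delta$. We write $\pi_a$ for the probability of $a\in\Lambda$.

Let $b_m$ be the total weight of the blocks on the vertex set $\{0,\dots,m\}$, and let $F(x)=\sum_{m\ge1}b_mx^m/m!$.

**Assumption.** The weights are *subcritical*: $yF'(y)=1$ for some $y>0$ smaller than the radius of convergence of $F$.

This holds for uniformly random outerplanar graphs, for trees, and whenever only finitely many weights are positive. Let $a_0$ be a most probable vertex label, and define

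$$\sigma^2=1+y^2F''(y),\qquad q=\pi_{a_0}/\sigma^2. \tag{1}$$

Fix $t\in(0,1)$. A pattern is *$t$-frequent* in a database $D$ if it matches at least $t|D|$ of its graphs. We study the following problem.

**Frequent Pattern Problem for Random Data**
**Given:** A database $D$ of independent copies of $G_n$, where $|D|/n\to\infty$.
**Problem:** Estimate the largest number $M$ of vertices of a $t$-frequent bpo-graph pattern, and the number $N$ of such patterns up to isomorphism.

"With high probability" (w.h.p.) means with probability tending to 1 as $n\to\infty$. The letters $c$ and $C$ denote positive constants that may depend on the model and on fixed parameters, and may change from line to line.

**Lemma 1.** *There are at most $C^k$ patterns with at most $k$ vertices. For each $\varepsilon>0$, w.h.p. the frequency in $D$ of every pattern $P$ is within $\varepsilon$ of $\Pr(P\text{ matches }G_n)$.*

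*Proof.* An outerplanar graph is a subgraph of a triangulated polygon, and each vertex or edge has boundedly many choices of label and variable. This gives the first claim. Patterns with more than $n$ vertices match nothing. For the others, Hoeffding's inequality bounds the total failure probability by $2C^ne^{-2\varepsilon^2|D|}\to0$. ∎

## 3 Typed Trees

In a rooted graph $G$, a vertex $v$ is a *descendant* of $u$ if every path from the root to $v$ contains $u$. This defines a rooted tree $T(G)$, in which the children of $u$ are the other vertices of the blocks hanging from $u$. The *fringe graph* $G_u$ is induced by the descendants of $u$, including $u$, and is rooted at $u$.

**Definition 3 (Typed tree).** Let $v,v'$ be distinct children of $u$. If they lie in different blocks, the *type* of $(v,v')$ is the label of $u$. If they lie in one block $B$, it is the isomorphism class of $(B,u,v,v')$, with all labels. If $(v,v')$ has type $j$, we denote the type of $(v',v)$ by $\bar j$.

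A *typed tree* is a finite unordered rooted tree whose ordered pairs of siblings have types, consistently with $j\mapsto\bar j$. We write $S_v$ for the subtree of a typed tree $S$ rooted at $v$.

**Definition 4 (Embedding).** An *embedding* of a typed tree $S$ in a typed tree $T$ is an injection $\varphi$ with the following property. For each vertex $v$ of $S$ with children $v_1,\dots,v_d$, there are distinct children $u_1,\dots,u_d$ of $\varphi(v)$ such that $\varphi(v_i)$ is a descendant of $u_i$, and $(u_i,u_{i'})$ has the type of $(v_i,v_{i'})$ for $i\ne i'$.

We write $S\preceq T$ if an embedding exists. We say that $G$ *contains* $S$, and write $S\preceq G$, if $S\preceq T(G)$.

We use the following standard description of $G_n$ (see [10, Section 3] and [12, Section 6.1]). A random rooted graph $\Gamma$ is generated recursively. The root receives a random label and a Poisson collection of blocks. A block $B$ on $\{0,\dots,m\}$ has intensity $\omega(B)y^m/m!$ and is attached by its vertex 0. The new edges are labeled at random, and each new vertex becomes the root of an independent copy of $\Gamma$. Conditioned on $|\Gamma|=n$, this is $G_n$ with a uniformly random root. From now on $G_n$ is rooted in this way.

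Thus $T(\Gamma)$ is a Galton–Watson tree. Its offspring number $\xi$ has generating function $f(s)=\exp(F(ys)-F(y))$, mean 1, variance $\sigma^2$ and an exponential tail, and it takes the values 0 and 1 with positive probability. We need two known facts [1, 3].

**(G1)** $\Pr(|\Gamma|=n)=\Theta(n^{-3/2})$. The height of $T(\Gamma)$ exceeds $h$ with probability at most $C/h$, and the height of $T(G_n)$ exceeds $h$ with probability at most $Ce^{-ch^2/n}$.

**(G2)** List the vertices in depth-first order, with siblings ordered at random, and record for each its label and the blocks hanging from it. This *code* of $\Gamma$ is an initial segment of an i.i.d. sequence, and fringe graphs are coded by intervals. By the cycle lemma, a uniform cyclic shift of the code of $G_n$ has the law of $n$ i.i.d. terms conditioned to have $n-1$ children in total. By the local limit theorem, its first $\lfloor n/2\rfloor$ terms therefore have density at most $C$ with respect to the i.i.d. law.

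Let $\sigma^2q_j$ be the expected number of ordered pairs of type $j$ among the children of the root of $\Gamma$. Since $\mathbb E\,\xi(\xi-1)=\sigma^2$, we have $\sum_jq_j=1$. Also $q_j=q_{\bar j}$.

**Lemma 2.** *For $a\in\Lambda$, $q_a=\pi_a/\sigma^2$. Every other type $j$ has $q_j\le1/2$.*

*Proof.* The blocks at the root are Poisson, so the expected number of ordered pairs of children in different blocks is $(yF'(y))^2=1$. This gives $q_a$.

A biconnected outerplanar graph has a unique Hamiltonian cycle, so at most two of its automorphisms fix a given vertex. Hence such a block contributes at most two pairs of type $j$, while it contributes at least two children. It follows that $\sigma^2q_j\le\mathbb E\xi=1$. Since $\sigma^2\ge1+\sigma^2q_j$, we get $q_j\le1/2$. ∎

For a rooted pattern $P$, we define $T(P)$ by treating bridge variables as bridges.

**Lemma 3.** *Suppose that $P$ matches $G$. Root $P$ at any vertex and $G$ at its image. Then the match embeds $T(P)$ in $T(G)$.*

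*Proof.* Each block of $G$ is a block of $P$ or lies in a single substituted graph. Let $v$ be a child of $u$ in $T(P)$. If no bridge variable joins them, then $v$ is a child of $u$ in $T(G)$, in the same block. Otherwise $v$ descends from a child of $u$ in the graph substituted for that variable. Different variables account for different blocks at $u$, so these children are distinct and have the required types. ∎

A class $H$ of rooted graphs is *hereditary* if $G_v\in H$ implies $G\in H$. A member of $H$ is *minimal* if no fringe graph at a child of its root is in $H$. Let $p=p(H)=\Pr(\Gamma\in H)$, and let $r=r(H)$ be the probability that $\Gamma$ is a minimal member. No child of the root has its fringe graph in $H$ with probability $f(1-p)$. Hence

$$r=f(1-p)-(1-p),\qquad cp^2\le r\le Cp^2,\qquad r=\tfrac12\sigma^2p^2+O(p^3), \tag{2}$$

uniformly in $H$. We write $p(S)$ and $r(S)$ when $H$ is the class of graphs containing $S$.

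**Definition 5 (Admissible exponent).** A number $\alpha\in[1/2,1]$ is *admissible* if $p(S)\le C|S|^{-\alpha}$ for some constant $C$ and all typed trees $S$.

By (G1), $1/2$ is admissible. The next two lemmas pass from $\Gamma$ to $G_n$.

**Lemma 4.** *If $\alpha$ is admissible, then every pattern $P$ with $k$ vertices matches $G_n$ with probability at most $Cnk^{-2\alpha}$.*

*Proof.* We may assume $k\ge20$ and $nk^{-2\alpha}\le1$. Root $P$ at a vertex $z$ whose children each have at most $k/2$ descendants. Such a vertex is found by repeatedly moving the root to a child that has more. Let $S_1,\dots,S_d$ be the subtrees of $T(P)$ at the children of $z$, in decreasing order of size.

Suppose that $|S_2|\ge k/20$. If $P$ matches, Lemma 3 gives disjoint fringe graphs, with respect to the image of $z$, that contain $S_1$ and $S_2$. One of them has at most $n/2$ vertices. With probability at least $1/2$ the random root lies outside it, and then it is also a fringe graph with respect to that root. In this case $G_n$ has a fringe graph with at most $n/2$ vertices that is minimal for $S_1$ or $S_2$. By (G2) and (2), the expected number of these is at most $Cn(r(S_1)+r(S_2))\le Cnk^{-2\alpha}$.

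Suppose that $|S_2|<k/20$. Then $\sum_{i\ge6}|S_i|\ge k-1-k/2-k/5\ge k/4$, so $|S_6|\ge k/(4d)$. If $P$ matches, the random root is the image of $z$ with probability at least $1/n$. It then has at least $d$ children, six of which have fringe graphs containing $S_1,\dots,S_6$ respectively. By (G1), $P$ matches with probability at most

$$Cn\cdot n^{3/2}\cdot\mathbb E[\xi^6;\ \xi\ge d]\,(k/4d)^{-6\alpha}\le Cn^{5/2}k^{-6\alpha}\le C(nk^{-2\alpha})^3\le Cnk^{-2\alpha}.\qquad∎$$

**Lemma 5.** *If $H$ is hereditary and $p=p(H)>0$, then $\Pr(G_n\notin H)\le C(p\sqrt n)^{-1/2}$.*

*Proof.* Cut the i.i.d. sequence in (G2) into codes of independent copies of $\Gamma$. The first $m$ copies all avoid $H$ with probability $(1-p)^m$. Their total size exceeds $n/2$ with probability at most $2m\,\mathbb E\min(|\Gamma|,n)/n\le Cm/\sqrt n$.

An interval of the shifted code of $G_n$ that codes a graph is the code of a fringe graph of $G_n$. Hence (G2) gives $\Pr(G_n\notin H)\le C((1-p)^m+m/\sqrt n)$. Take $m=\lceil n^{1/4}p^{-1/2}\rceil$. ∎

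A rooted full pattern $P$ *occurs* in $G$ if it matches some $G_v$ with its root sent to $v$. The graphs in which $P$ occurs form a hereditary class $H_P$. The pattern matches all of them, because the terminal variable at its root absorbs the rest of the graph.

## 4 Frequent Patterns for $q\le1/2$

**Lemma 6.** *If $q\le1/2$, then the exponent 1 is admissible.*

*Proof.* Let $S$ have $p=p(S)>0$, and let $S_1,\dots,S_d$, $d\ge1$, be the subtrees at the children of its root. Put $p_i=p(S_i)$, $w=1/p$ and $w_i=1/p_i$, ordered so that $w\ge w_1\ge\dots\ge w_d\ge1$. We first find constants $c_0\in(0,1]$ and $K\ge4$ such that

- (a) $w-w_1\ge c_0d$;
- (b) $w-w_1\ge dw_2$ if $d\ge3$ and $\max(d,w_3)\ge K$;
- (c) $w\ge w_1+w_2-K/4$ if $d\ge2$.

Let $A_i$ be the class of graphs that contain $S_i$ but not $S$. It has probability $p_i-p$. If $\Gamma$ is minimal for $S$, its root has $d$ distinct children with fringe graphs in $A_1,\dots,A_d$. By (2) and the exponential tail of $\xi$, we get $p^2\le\eta(p_1-p)$. Here we may take $\eta=Ce^{-cd}$ in general, and $\eta=Ce^{-cd}p_2p_3$ if $d\ge3$. The inequality says that $w(w-w_1)\ge w_1/\eta$. So either $w-w_1\ge dw_1$ or $w-w_1\ge1/((d+1)\eta)$. This proves (a) and (b).

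For (c), note that the type of a pair of children depends on their fringe graphs only through the root labels. If $\Gamma\in A_i$, then either $\Gamma$ is minimal for $S_i$, or some child's fringe graph contains $S_i$ and none contains $S$. The latter event is independent of the root label and has probability $f(1-p)-f(1-p_i)\le p_i-p$. So, given any root label, $A_i$ has probability at most $p_i'-p$, where $p_i'=p_i+Cp_i^2$.

By Lemma 2, all types have $q_j\le1/2$. Therefore

$$\tfrac12\sigma^2p^2-Cp^3\le r(S)\le\tfrac12\sigma^2(p_1'-p)(p_2'-p).$$

Expanding and dividing by $pp_1'p_2'$ gives $1/p_1'+1/p_2'\le w+C$. Since $1/p_i'\ge w_i-C$, (c) follows after enlarging $K$.

As $1/2$ is admissible, there is $L\ge1$ such that $w<K$ implies $|S|\le L$. Put $A=4KL/c_0$. We show by induction that $w\ge K$ implies $|S|\le A(w-K/2)$. Together these give $|S|\le Aw$ for all $S$. Let $m$ be the number of indices with $w_i\ge K$.

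- If $m=0$, then (a) gives $|S|\le2dL\le2Lw/c_0\le A(w-K/2)$.
- If $m=1$, then (a) gives $|S|\le|S_1|+dL\le A(w_1-K/2)+A(w-w_1)$.
- If $m\ge3$, or if $m=2$ and $d\ge K$, then (b) gives $|S|\le|S_1|+Adw_2\le A(w-K/2)$.
- If $m=2$ and $d<K$, then (c) gives $|S|\le A(w_1+w_2-K)+KL\le A(w-K/2)$. ∎

Define rooted full patterns $Q_k$, with all vertices labeled $a_0$, as follows. The pattern $Q_1$ is a single vertex. The pattern $Q_{k+1}$ has a new root, joined by bridge variables to the root of $Q_k$ and to a new leaf.

**Lemma 7.** *$p(H_{Q_k})\ge c/k$.*

*Proof.* Write $H_k=H_{Q_k}$ and $p_k=p(H_k)$, and note that $H_{k+1}\subseteq H_k$. Suppose that the root of $\Gamma$ has label $a_0$ and carries exactly two blocks, both bridges. Suppose also that one leads to a leaf labeled $a_0$ and the other to a graph in $H_k\setminus H_{k+1}$. Then $\Gamma$ is minimal in $H_{k+1}$. By (2), $p_k-p_{k+1}\le Cp_{k+1}^2$, so $1/p_{k+1}-1/p_k\le C$. ∎

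**Theorem 1.** *Under the Assumption, let $t\in(0,1)$ be fixed and $|D|/n\to\infty$. If $q\le1/2$, then w.h.p. $M=\Theta(\sqrt n)$ and $\log N=\Theta(\sqrt n)$.*

*Proof.* The upper bounds follow from Lemmas 1, 4 and 6. For the lower bounds, take $k=\lfloor c\sqrt n\rfloor$ with $c$ small. By Lemmas 5 and 7, $Q_k$ matches $G_n$ with probability at least $(1+t)/2$, so it is $t$-frequent w.h.p.

Deleting any subset of the $k-1$ added leaves preserves frequency. The resulting rooted trees are pairwise non-isomorphic, since they differ in the number of vertices at some depth. They give at least $2^{k-1}/(2k)$ unrooted trees, and hence as many languages. ∎

## 5 Frequent Patterns for $q>1/2$

In this section $q>1/2$. By Lemma 2, $q=q_{a_0}=\max_jq_j$. A typed tree is *binary* if every vertex has zero or two children. We write $\ell(R)$ for the number of leaves of $R$.

**Definition 6 (The exponent $\gamma$).** Let $U$ be the following random binary typed tree. With probability $1/2$ it is a single vertex. Otherwise its root has two children, which carry independent copies of $U$ and form a pair of type $j$ with probability $q_j$. Define

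$$\alpha^*=\inf_R\frac{-\log\Pr(R\preceq U)}{\log\ell(R)},\qquad\gamma=\frac1{2\alpha^*},$$

where $R$ ranges over binary typed trees with at least two leaves.

**Lemma 8.** *We have*
$$\frac12<\gamma\le\frac1{2\log_2\bigl(1+(2q)^{-1/2}\bigr)}<0.649.$$
*If $q=1$, then $\gamma>0.622$.*

*Proof.* Let $R$ have subtrees $R_1,R_2$ joined with type $j$. Let $p,p_1,p_2$ be the probabilities that $R,R_1,R_2$ embed in $U$, and assume $p>0$. As in (2), now with $f(s)=(1+s^2)/2$, the tree $U$ is minimal for $R$ with probability $p^2/2$. Minimality means that the two subtrees of $U$ contain $R_1$ and $R_2$ in an order allowed by the type, and that neither contains $R$. A union bound over the two orders gives

$$p^2\le2q(p_1-p)(p_2-p). \tag{3}$$

If $j=a_0$, both orders are allowed, and inclusion–exclusion gives

$$p^2\ge q\,g(p_1-p,\ p_2-p),\qquad g(a,b)=2ab-\min(a,b)^2. \tag{4}$$

*Upper bound.* Put $\alpha=\log_2(1+(2q)^{-1/2})<1$ and $\psi(v)=(v^{-\alpha}-1)((1-v)^{-\alpha}-1)$ for $0<v<1$. The derivative of $\log\psi$ has the sign of $s(v)-s(1-v)$, where $s(v)=(1-v^\alpha)/(1-v)$. By concavity of $v^\alpha$, the function $s$ is decreasing. Hence $\psi(v)\le\psi(1/2)=1/(2q)$.

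Put $v=(p/p_1)^{1/\alpha}$. If $(p/p_2)^{1/\alpha}>1-v$, then $(p_1/p-1)(p_2/p-1)<\psi(v)\le1/(2q)$, contrary to (3). So $p^{-1/\alpha}\ge p_1^{-1/\alpha}+p_2^{-1/\alpha}$. By induction, $p^{-1/\alpha}\ge\ell(R)$, and thus $\alpha^*\ge\alpha$.

*Lower bound.* Fix $d\ge2$. Let $R_0,\dots,R_{d-1}$ be single vertices, and let $R_i$ join $R_{i-1}$ and $R_{i-d}$ with type $a_0$. Suppose that $\lambda,\mu>1$ satisfy

$$q(\lambda-1)(2\lambda^d-\lambda-1)\ge1,\qquad\mu^{d-1}(\mu-1)\le1. \tag{5}$$

The second inequality gives $\ell(R_i)\ge\mu^{i-d}$ by induction. We claim that $\Pr(R_i\preceq U)\ge\lambda^{-i}$. Otherwise take the first $i$ for which this fails. The function $g$ is nondecreasing in both arguments and homogeneous of degree 2. So (4) gives

$$\Pr(R_i\preceq U)^2\ge q\lambda^{-2i}g(\lambda-1,\lambda^d-1)\ge\lambda^{-2i},$$

a contradiction. Therefore $\gamma\ge\log\mu/(2\log\lambda)$.

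Let $\mu$ solve $\mu^{d-1}(\mu-1)=1$. At $\lambda=\mu$, the first expression in (5) equals $q(2-(\mu-1)^2)$. As $d\to\infty$, this tends to $2q>1$. So for large $d$, (5) holds with some $\lambda<\mu$, and $\gamma>1/2$. For $q=1$, the values $d=6$, $\lambda=1.2234$, $\mu=1.2851$ satisfy (5) and give $\gamma>0.622$. ∎

We now relate $\Gamma$ to $U$. For a hereditary class $H$ and $G\in H$, let $T_H(G)$ be the subtree of $T(G)$ formed by the vertices $v$ with $G_v\in H$. Call it *clean* if every vertex has at most two children, and each child of a vertex with two children has exactly one child. If it is clean, let $\operatorname{red}(G)$ be the binary typed tree obtained by suppressing the vertices with one child. Otherwise put $\operatorname{red}(G)=\dagger$.

**Lemma 9.** *Let $H$ be hereditary with $p=p(H)>0$. The law $\nu$ of $\operatorname{red}(\Gamma)$ given $\Gamma\in H$ is within total variation distance $C\sqrt p$ of the law of $U$, where $C$ does not depend on $H$.*

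*Proof.* For a law $\rho$, let $\rho*_j\rho$ be the law of two independent samples joined with type $j$. The result is $\dagger$ if either sample is $\dagger$. Put
$$\Phi\rho=\tfrac12\delta_\bullet+\tfrac12\sum_jq_j\,\rho*_j\rho,$$
where $\bullet$ is the single vertex.

Let $X$ be the number of children of the root of $\Gamma$ whose fringe graphs are in $H$. Put $p_1=\Pr(X=1)=pf'(1-p)=p-\sigma^2p^2+O(p^3)$. Given $X=1$, the tree $\operatorname{red}(\Gamma)$ has law $\nu$, and the root label has law $\pi$ independently of it.

Let $\mathcal A$ be a set of typed trees. If $\operatorname{red}(\Gamma)\in\mathcal A$ and $X\ge2$, then $X=2$, and each of the two fringe graphs itself satisfies $X=1$. By the preceding observation, the type of the pair is then independent of their reduced trees. We may ignore the requirement that the other children avoid $H$, at a cost of at most $\mathbb E[\xi^3]p^3$. Splitting according to $X=0,1,2$, we obtain

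$$p\,\nu(\mathcal A)=r(H)\,\delta_\bullet(\mathcal A)+p_1\nu(\mathcal A)+\tfrac12\sigma^2p_1^2\sum_jq_j(\nu*_j\nu)(\mathcal A)+O(p^3).$$

By (2), $|\nu(\mathcal A)-\Phi\nu(\mathcal A)|\le Cp$. Taking complements covers the sets that contain $\dagger$, so $\nu$ is within $Cp$ of $\Phi\nu$.

The map $\Phi$ does not increase total variation distance. Hence $\nu$ is within $Cmp$ of $\Phi^m\nu$. A sample of $\Phi^m\nu$ can be coupled to agree with $U$ unless $U$ has a vertex at depth $m$, which has probability at most $C/m$. Take $m=\lceil p^{-1/2}\rceil$. ∎

**Lemma 10.** *For each $\varepsilon>0$ and all large $n$, there is a full pattern with at least $n^{\gamma-\varepsilon}$ vertices that matches $G_n$ w.h.p. Its language is contained in at least $\exp(n^{\gamma-\varepsilon})$ different languages of patterns.*

*Proof.* Let $R$ be a binary typed tree with $L\ge2$ leaves and $s=\Pr(R\preceq U)>0$. For a rooted full pattern $P$, we define a rooted full pattern $R[P]$. Replace each leaf of $R$ with a copy of $P$, whose root is its *entry*. Replace each internal vertex with a *gadget*, according to the type of its children:

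- for a label $a$, a single vertex labeled $a$, which is the entry and both *exits*;
- for a type $(B,u,v,v')$, a copy of $B$ with entry $u$ and exits $v,v'$.

Each edge of $R$ becomes a bridge variable from the corresponding exit to the entry below it. Every vertex receives a terminal variable, and the top entry is the root.

Take $H=H_P$. We claim that $R[P]$ occurs in $G$ whenever $\operatorname{red}(G)\ne\dagger$ and $R\preceq\operatorname{red}(G)$. Place each gadget at the corresponding branching of $T_H(G)$. Place each copy of $P$ at an occurrence in the fringe graph at the image of its leaf. By cleanliness, each entry $v$ other than the root is a proper descendant of its exit $u$.

For the variable joining $u$ to $v$, substitute the graph induced by $u$ and the component of $G_u-u$ containing $v$, with the proper descendants of $v$ removed. The two variables at a one-vertex gadget receive different components, since their branches start in different blocks. Everything that remains hangs from single vertices of gadgets and is absorbed by terminal variables. This proves the claim.

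Let $P_0$ be the full pattern consisting of three vertices labeled $a_0$, joined in a path by bridge variables and rooted at an end. Put $P_{i+1}=R[P_i]$ and $p_i=p(H_{P_i})$. Then $L^i\le|P_i|\le CL^i$, each $p_i$ is positive, and $p_i\to0$. By the claim and Lemma 9,
$$p_{i+1}\ge p_i\bigl(s-C\sqrt{p_i}\bigr).$$

Given $\eta>0$, we can therefore choose $R$ so that $p_i\ge cL^{-i(\alpha^*+\eta)}$ for all $i$. Take the largest $i$ with $L^i\le n^{1/(2\alpha^*+4\eta)}$. Then $p_i\sqrt n\to\infty$, so $P_i$ matches $G_n$ w.h.p. by Lemma 5.

Finally, shorten each of the $L^i$ copies of $P_0$ by zero, one or two vertices. This gives $3^{L^i}$ patterns whose languages contain that of $P_i$. In their typed trees, the vertices with at least two children are exactly the entries of gadgets. So a rooted isomorphism between two of the underlying graphs induces an automorphism of the binary tree of gadgets, carrying one list of path lengths to the other. That tree has at most $2^{L^i}$ automorphisms. Allowing for the choice of root, we obtain at least $(3/2)^{L^i}/|P_i|$ different languages. Take $\eta$ small. ∎

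For the upper bound we must handle all typed trees, including those with long paths or large degrees. Given a typed tree $S$ with $k$ vertices and a number $1\le x\le k$, call a vertex $v$ *heavy* if $|S_v|\ge x$. Let $J$ be the number of heavy vertices with no heavy child. Their subtrees are disjoint, so $J\le k/x$.

**Lemma 11.** *Suppose that $S$ has height at most $h$, that each vertex has at most $d$ children, and that $J(h+1)\le k/2$.*

1. *There are a number $1\le u<x$ and a set $W$ of non-heavy vertices with distinct heavy parents, such that $|S_v|\ge u$ for all $v\in W$ and $|W|\ge k/(4du\log_2(2k))$.*
2. *Suppose that $p(S_v)\le p_0$ for all $v\in W$, and that $m=\lfloor|W|/J\rfloor-1\ge1$. Then for every $h'\ge1$,*
$$\Pr\bigl(S\preceq\Gamma,\ T(\Gamma)\text{ has height}\le h'\bigr)\le(h'+1)\,(e\sigma^2h'p_0/m)^m.$$

*Proof.* The heavy vertices are covered by $J$ paths from the root, so there are at most $k/2$ of them. The subtrees at their non-heavy children thus have total size at least $k/2$. For some power of two $u<x$, those with size in $[u,2u)$ have total size at least $k/(2\log_2(2k))$. Keeping one for each parent proves part 1.

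One of the $J$ paths contains $m+1$ parents of vertices of $W$. So if $S\preceq\Gamma$, then $T(\Gamma)$ has a path from the root with $m$ marked vertices before its end. Each marked vertex has a child off the path whose fringe graph contains the corresponding $S_v$.

We count such configurations for paths of length $i$. An unmarked step contributes a factor $\mathbb E\xi=1$ to the expectation. A marked step contributes at most $\mathbb E[\xi(\xi-1)]p_0=\sigma^2p_0$. The expected number is therefore at most $\binom im(\sigma^2p_0)^m$. Summing over $i\le h'$ proves part 2. ∎

The next lemma shows that a polynomial bound on $p(S)$ implies a much stronger bound for graphs that are too small.

**Lemma 12.** *Let $\alpha<1$ be admissible and $\varepsilon>0$. There is $\delta>0$ such that, for all large $n$ and all $S$ with $|S|\ge n^{1/(2\alpha)+\varepsilon}$,*
$$\Pr(S\preceq\Gamma,\ |\Gamma|\le n)\le\exp(-n^\delta).$$

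*Proof.* By deleting leaves, we may assume $k=|S|=\lceil n^{1/(2\alpha)+\varepsilon}\rceil$. We may also assume $k\le n$. Put
$$\eta=\varepsilon/20,\qquad x=n^{1/(2\alpha)+\varepsilon/2},\qquad d=n^\eta,\qquad h=n^{1/2+\eta}.$$

By (G1) and the tail of $\xi$, we can discard the event that $|\Gamma|\le n$ and $T(\Gamma)$ has height above $h$ or a vertex with more than $d$ children. Its probability is at most $Cn\exp(-cn^\eta)$. We may then assume that $S$ satisfies the same two bounds.

Suppose that $J\ge n^\eta$. The $J$ lowest heavy vertices $v$ yield disjoint fringe graphs of $\Gamma$ that are minimal for the trees $S_v$. These are coded by disjoint intervals among the first $n$ terms of the i.i.d. sequence in (G2). Summing over the positions of the intervals and using their independence, we bound the probability by

$$\prod_vn\,r(S_v)\le(Cnx^{-2\alpha})^J=(Cn^{-\alpha\varepsilon})^J\le2^{-J}.$$

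Suppose that $J<n^\eta$. Then Lemma 11 applies, with $p_0=Cu^{-\alpha}$ and $m\ge k/(un^{3\eta})\ge n^\eta$. Since $u\le k$,

$$hp_0/m\le Cn^{1/2+4\eta}k^{-\alpha}\le Cn^{4\eta-\alpha\varepsilon}\to0.$$

So the probability is at most $(h+1)2^{-m}$. In both cases $\delta=\eta/2$ suffices. ∎

**Lemma 13.** *Every $\alpha\in[1/2,\alpha^*)$ is admissible.*

*Proof.* By Lemma 8, $1/2<\alpha^*<1$. Put $\kappa=(1-\alpha^*)/20$, and suppose that $\alpha<\alpha^*$ is admissible. We show that, uniformly over typed trees $S$ with $k$ vertices,

$$p(S)\le k^{-\alpha-\kappa(\alpha^*-\alpha)+o(1)}. \tag{6}$$

Then $\alpha+\kappa(\alpha^*-\alpha)/2$ is admissible. Iterating from $\alpha=1/2$ gives admissible exponents tending to $\alpha^*$, which proves the lemma.

The graphs having a vertex with more than $\log^2k$ children form a hereditary class with $r\le\Pr(\xi>\log^2k)$. By (2), its probability is smaller than any power of $k$. So we may assume that $S$ has no such vertex. If $S$ has height at least $k^{1-\kappa}/2-1$, then $p(S)\le Ck^{\kappa-1}\le Ck^{-\alpha^*}$ by (G1), and (6) holds.

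Otherwise we apply Lemma 11 with $x=k^{1-\kappa}$, so that $J\le k^\kappa$. It gives $u<k^{1-\kappa}$ and a set $W$ with $|W|\ge k^{1-o(1)}/u$.

*Case 1: $u\le k^{0.9}$.* In part 2 of Lemma 11, we have $p_0=Cu^{-\alpha}$ and $m\ge k^{1-\kappa-o(1)}/u\ge k^{0.05}$. Take $h'=m/(2e\sigma^2p_0)$. By (G1),

$$p(S)\le C/h'+(h'+1)2^{-m}\le u^{1-\alpha}k^{\kappa-1+o(1)}\le k^{-\alpha-0.1(1-\alpha)+\kappa+o(1)}.$$

Since $0.1(1-\alpha)\ge2\kappa$, this implies (6).

*Case 2: $u>k^{0.9}$.* Let $H$ be the class of graphs containing $S_v$ for some $v\in W$. For fixed $\varepsilon\in(0,1)$, apply Lemma 12 to each $S_v$ with $n=\lfloor u^{2\alpha-\varepsilon}\rfloor$. This gives

$$p(H)\le\Pr(|\Gamma|>n)+k\exp(-n^\delta)\le Cu^{-\alpha+\varepsilon/2}.$$

Hence $p(H)\le u^{-\alpha+o(1)}$.

Let $R$ be obtained from the subtree of $S$ formed by $W$ and its ancestors by suppressing the vertices with one child. It has $|W|$ leaves. By Definition 6, $\Pr(R\preceq U)\le|W|^{-\alpha^*}$; this probability is zero if $R$ is not binary.

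If $S\preceq\Gamma$, then $\Gamma\in H$ and $R\preceq T_H(\Gamma)$. So either $\operatorname{red}(\Gamma)=\dagger$ or $R\preceq\operatorname{red}(\Gamma)$. Lemma 9 gives

$$p(S)\le p(H)\Bigl(|W|^{-\alpha^*}+C\sqrt{p(H)}\Bigr)\le k^{o(1)}\Bigl(k^{-\alpha}(k/u)^{\alpha-\alpha^*}+k^{-1.35\alpha}\Bigr).$$

Since $k/u\ge k^\kappa$ and $0.35\alpha>\kappa$, this implies (6). ∎

**Theorem 2.** *Under the Assumption, let $t\in(0,1)$ be fixed and $|D|/n\to\infty$. If $q>1/2$, then for every $\varepsilon>0$, w.h.p. both $M$ and $\log N$ lie between $n^{\gamma-\varepsilon}$ and $n^{\gamma+\varepsilon}$. The exponent $\gamma$ depends only on the distribution $(q_j)$ of types, and it satisfies the bounds of Lemma 8.*

*Proof.* The lower bounds follow from Lemmas 1 and 10. By Lemmas 1, 4 and 13, for each $\alpha\in[1/2,\alpha^*)$, w.h.p. every $t$-frequent pattern has at most $Cn^{1/(2\alpha)}$ vertices. The count in Lemma 1 then bounds $N$. ∎

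## 6 Patterns with No Bridge Variable and Examples

**Theorem 3.** *Under the Assumption, let $t\in(0,1)$ be fixed and $|D|/n\to\infty$. Suppose that some biconnected block has positive weight. Then w.h.p. the $t$-frequent patterns with no bridge variable have $O(\log n)$ vertices, and there are $n^{O(1)}$ of them.*

*Proof.* A biconnected block $B$ with $m+1$ vertices has at least $m!/2$ different copies on $\{0,\dots,m\}$. So it contributes at least $\omega(B)y^m$ to the sum $yF'(y)=1$, while the bridge contributes $y$. At least two contributions are positive, so $\omega(B)y^{|B|-1}<1$ for every block. These numbers also decay exponentially in $|B|$, because $F$ converges beyond $y$. Thus $\omega(B)y^{|B|-1}\le\theta^{|B|-1}$ for some constant $\theta<1$.

Let $P$ be a rooted pattern with $k$ vertices and no bridge variable. A match sends blocks of $P$ onto blocks of the graph. By the Poisson construction, the expected number of such maps into $\Gamma$ that preserve the root is at most $\prod_B\omega(B)y^{|B|-1}\le\theta^{k-1}$. The random root of $G_n$ is a given vertex with probability $1/n$. By (G1), $P$ therefore matches $G_n$ with probability at most $Cn^{5/2}\theta^{k-1}$. Lemma 1 completes the proof. ∎

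It is observed in [11] that replacing edges of a frequent pattern with bridge variables produces further frequent patterns. In the setting of Theorem 3, applying this to the patterns with no bridge variable yields only polynomially many patterns. Almost all frequent patterns therefore arise in another way.

We evaluate $q$ in three models.

**Uniformly random outerplanar graphs.** All weights equal 1, and $F(x)=(1+5x-\sqrt{1-6x+x^2})/8$ (see [10]). Then $y\approx0.171$ and $\sigma^2\approx95.4$, so $q<0.011$ for every label distribution. Theorems 1 and 3 apply.

**Hexagonal rings.** Suppose that the only biconnected block allowed is the 6-cycle, with weight $\omega$. Then $F(x)=x+\omega x^5/2$, and (1) gives $q=\pi_{a_0}/(5-4y)$. Here $y$ is the expected number of bridges hanging from a vertex of $\Gamma$. With one vertex label, frequent patterns exceed order $\sqrt n$ exactly when $y>3/4$.

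**Trees.** Here $F(x)=x$ and $q=\pi_{a_0}$. Two equally likely vertex labels give $M=\Theta(\sqrt n)$, and any fixed bias between them raises the exponent. With a single label we obtain the following statement, which does not mention patterns.

**Corollary 1.** *There is a constant $\gamma\in(0.622,0.649)$ with the following property. For each fixed $t\in(0,1)$, the largest tree that is a topological minor of a uniformly random tree on $\{1,\dots,n\}$ with probability at least $t$ has $n^{\gamma+o(1)}$ vertices. Moreover, for large $n$, some fixed tree with at least $n^{0.622}$ vertices is such a minor w.h.p. In particular, any fixed number of independent uniformly random trees w.h.p. have a common topological minor of that size.*

*Proof.* Take $|\Lambda|=|\Delta|=1$, so that $q=1$. A tree is a topological minor of the tree $G_n$ exactly when the full pattern obtained by making all its edges bridge variables matches $G_n$. The patterns of Lemma 10 have this form, since only the type $a_0$ has positive probability. Apply Lemmas 4, 8, 10 and 13. ∎

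## 7 Conclusion and Future Works

We have determined how large and how numerous frequent bpo-graph patterns are in large databases of subcritical random outerplanar graphs. The size of the largest pattern and the logarithm of the number of patterns both have order $\sqrt n$ when $q\le1/2$. When $q>1/2$, both are $n^{\gamma+o(1)}$ with $\gamma>1/2$. So the size of a frequent pattern with bridge variables is not by itself evidence of structure in the data. These statements are asymptotic, and we make no numerical claim about small molecules.

Two problems remain. The first is the exact value of $\gamma$, even for $q=1$. Inequalities (3) and (4) correspond to the two extreme values of the probability that one tree contains both $R_1$ and $R_2$ but not $R$, so progress requires control of this correlation. The second concerns small databases. Our upper bounds use $|D|/n\to\infty$, and we do not know the exponent of the largest pattern common to two random graphs.
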